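# Optimal Medial Distributions for Active Learning under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often collected before the class proportions at deployment are known. We determine how many label queries are needed for one dataset to serve every target in a given family $\mathcal W$ of label shifts. For every family, the leading term of the minimax label complexity is $\Theta(\Lambda(\mathcal W)\,d/\gamma^2)$, with universal constants. Here $d$ is the dimension of the hypothesis class, $\gamma$ is the relative excess error, and $\Lambda$ is an explicit packing number. The upper bound uses one batch of queries and has no subsampling bias and no disagreement coefficient. The lower bound applies to all adaptive learners. With $k$ classes and importance weights spanning a factor $\kappa$, a known target has $\Lambda\asymp\kappa$. So does a target in which one unknown class has become rarer. If one unknown class has become more common, then $\Lambda\asymp\kappa\min(k,\kappa)$, which is as hard as an arbitrary shift.

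**Keywords:** Active Learning, Label Shift, Medial Distribution, Minimax Label Complexity

## 1. Introduction

Under label shift, a learner has two decisions to make: which examples to label, and how to weight them afterwards. Zhao et al. (2020) express the first decision as the choice of a *medial distribution*. Their learner subsamples the source to obtain that distribution, and importance weights carry it the rest of the way to the target. They recommend a class-balanced medial distribution, which can be fixed without knowing the target.

Their analysis leaves the best choice open. Its error bound has a subsampling bias that need not vanish. Its label bound has terms linear in the size of the unlabeled pool, and there is no lower bound for comparison.

We identify a minimax optimal medial distribution for every family of possible targets, together with its cost. The cost is governed by *ties*, which are regions where a target is indifferent between two labels. We show that the hardest instances consist only of ties. The label complexity is then the largest total cost of ties that can coexist without masking one another. For one target this gives the optimal leading term for active learning under label shift. For larger families it gives the price of labeling before the target is known.

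## 2. Background

**Learning under Label Shift** A known label shift can be corrected by reweighting the loss or by adjusting predicted probabilities (Saerens et al., 2002). Unknown weights can be estimated from a confusion matrix and unlabeled target data (Lipton et al., 2018; Azizzadenesheli et al., 2019). Serving many targets with one sample is related to omniprediction (Gopalan et al., 2022). In passive binary learning, serving many losses costs essentially no more than serving one (Okoroafor et al., 2025). We find that an active multiclass learner does pay more.

**Agnostic Active Learning** In binary classification with best-in-class error $\nu$, excess error $\varepsilon$ requires $\Omega(d\nu^2/\varepsilon^2)$ queries (Kääriäinen, 2006; Beygelzimer et al., 2009). Hanneke (2025) attained this leading term for every VC class. That leading term is the two-class, no-shift case of our result, and we share his idea of isolating a small region for separate treatment. Active multi-distribution learning (Rittler and Chaudhuri, 2023; Zhang and Zhou, 2025) asks a different question. It queries each distribution separately and seeks one classifier with small worst-case error.

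**Forecasting and Subsampling** Our first stage uses defensive forecasting (Vovk et al., 2005) with an online-to-batch conversion, as in Gupta et al. (2022). It yields a constant-factor form of multicalibration, or outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Subsampling with a pilot model appears in Fithian and Hastie (2014). Sampling by worst-case relative contribution is the sensitivity method of Langberg and Schulman (2010). Our contribution is the decomposition into ties, which shows that a suitable combination of these tools is optimal for every family of shifts.

## 3. The Universal Medial Sampling Framework

**Setting** Let $P$ be the source distribution on $\mathcal X\times[k]$, with $k\ge2$. A positive weight vector $w$ defines the target $P_w(dx,y)\propto w_yP(dx,y)$. Write
$$R_w(h)=\mathbb E\big[w_Y\mathbf 1\{h(X)\ne Y\}\big],\qquad R_w^*=\inf_{h\in\mathcal H}R_w(h).$$
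The error of $h$ on the target is $R_w(h)/\mathbb E w_Y$. The risk of a randomized classifier is averaged over its coins.

We assume that $\mathcal H$ is countable, only to avoid measurability issues. Let $d\ge1$ bound its graph dimension, which is the VC dimension of the sets $\{(x,y):h(x)\neq y\}$. This is the usual VC dimension when $k=2$, and it never exceeds $\log_2|\mathcal H|$.

A *family* $\mathcal W$ is any nonempty set of weight vectors with $\max_yw_y=1$ and $\min_yw_y\ge1/\kappa$. The learner knows $\mathcal W$, receives a warm start of labeled source examples, and queries the labels of source points. Only then is $w$ revealed. The learner must output $\hat h_w$ with
$$R_w(\hat h_w)\le(1+\gamma)R^*_w+\varepsilon. \tag{1}$$
A missing warm start can be replaced by random queries. Corollary 4 treats targets revealed only through unlabeled data.

**The medial distribution** For a probability vector $f$ on $[k]$ and a weight vector $u$, define
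$$r_u(f)=\sum_yu_yf_y,\qquad b_u(f)=r_u(f)-\max_yu_yf_y,\qquad \rho_u(f)=\frac{\sum_yu_y^2f_y(1-f_y)}{r_u(f)}.$$
If the label has law $f$, then $b_u(f)$ is the loss of the best prediction $\hat y_u(f)=\arg\max_yu_yf_y$. The quantity $\rho_u(f)$ measures the variance of the weighted label relative to its mean.

Given a forecast $F$ for each point, our medial distribution has density with respect to the source proportional to
$$\max_{u}\ \frac{\rho_u(F)}{\mathbb E\,b_u(F)}.$$
Each point is therefore sampled at the rate demanded by the target that needs it most.

**Algorithm Description** Group the members of $\mathcal W$ by the vector $(\lfloor\log_2(1/w_y)\rfloor)_y$, and let $\mathcal U$ contain one representative of each group. Then $|\mathcal U|\le(1+\log_2\kappa)^k$, and each $w$ has a representative $u$ with $u/2\le w\le2u$. The *ambiguity* $\chi_u(f)$ is $40\,b_u(f)/r_u(f)-1$, clipped to $[0,1]$. The algorithm follows the adjusted forecast where it is unambiguous, and uses importance-weighted risk minimization elsewhere.

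> **Algorithm 1** Universal Medial Sampling
>
> **Input:** family $\mathcal W$, class $\mathcal H$, a warm start of $2m$ examples, parameters $\alpha,g,N$.
>
> 1. Draw $m$ unlabeled points. Let $\mathcal H_0\subseteq\mathcal H$ contain one hypothesis for each labeling of them that $\mathcal H$ realizes.
> 2. Run the forecaster of Lemma 5, with the tests (4), on half of the warm start. Obtain $f_1,\dots,f_m$. Every later point $x$ receives the forecast $F=f_T(x)$, with a fresh uniform $T\in[m]$.
> 3. For $u\in\mathcal U$, let $\hat\nu_u$ be $\alpha$ plus the average of $b_u(F)$ over $m$ new unlabeled points. Set $s(f)=\max_{u\in\mathcal U}\rho_u(f)/\hat\nu_u$.
> 4. Draw $N$ new unlabeled points and query each independently with probability $\min\{1,gs(F)/N\}$. Let $S$ consist of the queried points and the other half of the warm start. Set $\pi(f)=m+\min\{N,gs(f)\}$.
>
> **Output:** given $w$ with representative $u$, compute
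> $$\bar h_w\in\arg\min_{h\in\mathcal H}\sum_{(x,y,F)\in S}\frac{\chi_u(F)\,w_y}{\pi(F)}\mathbf 1\{h(x)\ne y\}.$$
> At $x$, the classifier $\hat h_w$ predicts $\bar h_w(x)$ with probability $\chi_u(F)$, and $\hat y_u(F)$ otherwise.

## 4. Theoretical Analysis

We first define the packing number. Complete proofs are in the Appendix.

A *tie* is a triple $(v,y,z)$, where $v$ is a positive multiple of a member of $\mathcal W$ and $y\ne z$ are labels with $v_y\ge v_z$. For a finite list of ties $(v^i,y_i,z_i)$, define costs and overlaps by
$$c_i=\frac{v^i_{y_i}}{v^i_{z_i}}+\frac{v^i_{z_i}}{v^i_{y_i}},\qquad a_{ij}=\min\left\{\frac{v^i_{y_j}}{v^j_{y_j}},\ \frac{v^i_{z_j}}{v^j_{z_j}}\right\}.$$
The *tie-packing number* is the following supremum over all finite lists:
$$\Lambda(\mathcal W)=\sup\Big\{\sum_ip_ic_i\ :\ p\ge0,\ \ \sum_jp_ja_{ij}\le1\text{ for every }i\Big\}. \tag{2}$$

To interpret this, picture tie $j$ as a region containing mass $1/v^j_{y_j}$ of class $y_j$ and mass $1/v^j_{z_j}$ of class $z_j$. Target $j$ loses $1$ there with either label. The rarer label appears about once in $c_j$ queries. Target $i$ loses at least $a_{ij}$ in the same region. If its total loss elsewhere is large, then the relative guarantee (1) lets it ignore its own tie. The constraints in (2) rule this out.

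Let $D=d+k\log(2+2\log_2\kappa)+\log(1/\delta)$.

**Theorem 1** *There is a universal constant $C$ such that the following holds for all $\mathcal W,\mathcal H,P$ and all $\gamma,\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with*
$$\alpha=\frac\varepsilon C,\qquad m=\Big\lceil\frac{CD}{\alpha}\log\frac D\alpha\Big\rceil,\qquad g=\frac{CD}{\gamma^2},\qquad N=\Big\lceil\frac m\gamma\Big\rceil .$$
*With probability at least $1-\delta$, it makes at most $4C\,\Lambda(\mathcal W)D/\gamma^2$ queries, and (1) holds simultaneously for all $w\in\mathcal W$.*

No assumption is made on the quality of the forecasts. Up to a logarithm, the warm start has the size needed for noiseless passive learning. The number of queries does not depend on $\varepsilon$. For targets with $R_w^*\le\nu$, the choice $\gamma=\varepsilon/\nu<1$ gives excess risk $2\varepsilon$ from $O(\Lambda D\nu^2/\varepsilon^2)+\tilde O(D/\varepsilon)$ labels in total.

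**Theorem 2** *Fix a family $\mathcal W$ and source class proportions with smallest entry $P_{\min}>0$. Let $d\ge2\log_2(4\kappa)$ be an integer, $\gamma\le1/36$, and $\varepsilon\le\gamma P_{\min}/(4\kappa^2)$. There are a class with $|\mathcal H|\le2^d$ and a marginal $P_X$ with the following property.*

*Suppose a learner knows $P_X$ and the class proportions, receives $m$ labeled source examples, and makes at most $n$ adaptive queries at points of its choice. It is then given $w$ and $m'$ labeled examples from $P_w$, and may output any randomized classifier. If it satisfies (1) with probability at least $3/4$ for each $P$ with these marginals and each $w\in\mathcal W$, then*
$$n\ge c_0\frac{\Lambda(\mathcal W)\,d}{\gamma^2}\qquad\text{or}\qquad m+\kappa m'\ge c_0\frac{d}{\kappa\gamma\varepsilon},$$
*where $c_0>0$ is universal.*

To compare the theorems, take $\delta=1/4$, $\gamma\le 1/36$, $\varepsilon\le\gamma/(4k\kappa^2)$ and $d\ge k\log(2+2\log_2\kappa)+2\log_2(4\kappa)$. Let $n^*$ be the minimax number of labels, including the warm start, in the worst case over classes of graph dimension at most $d$. Apply Theorem 2 with uniform proportions and $m'=0$, and use the bound $\Lambda\le2k\kappa$ from Proposition 3. This gives
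$$c_0\frac{\Lambda(\mathcal W)\,d}{\gamma^2}\ \le\ n^*\ \le\ O\Big(\frac{\Lambda(\mathcal W)\,d}{\gamma^2}+\frac d\varepsilon\log\frac d\varepsilon\Big). \tag{3}$$
The last term is negligible in the usual agnostic regime, where $\varepsilon\to0$ at a fixed noise level $\varepsilon/\gamma$. A term of order $1/\varepsilon$ is unavoidable for general classes, even without shift (Hanneke and Yang, 2015).

## 5. Examples

**Proposition 3** *Every family has $\Lambda\le2\kappa\min(k,\kappa)$. The following values hold up to universal constants.*

| Family | Weight vectors | $\Lambda$ |
|---|---|---|
| Known target | one $w$, with $\min_yw_y=1/\kappa$ | $\kappa$ |
| One class lowered | one entry in $[1/\kappa,1]$, the others $1$ | $\kappa$ |
| Ordered classes | $1/\kappa\le w_1\le\dots\le w_k=1$ | $\kappa\min(k,\log2\kappa)$ |
| One class raised | one entry $1$, the others $1/\kappa$ | $\kappa\min(k,\kappa)$ |
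| All shifts | all entries in $[1/\kappa,1]$ | $\kappa\min(k,\kappa)$ |

**The Price of an Unknown Target** Preparing for any one class to become rarer costs only a constant factor more than knowing which class it will be. Preparing for any one class to become more common costs as much as preparing for every shift. In long-tailed problems, where the order of the weights is known, the price is at most logarithmic in $\kappa$.

**Class Balance** Appendix C.2 shows that the score $s$ is dominated by a sum of $k$ scores, one for the uncertainty about each class, each with mean $O(\kappa)$. Giving every class the same query budget is therefore optimal for the family of all shifts when $\kappa\ge k$. This supports a version of the uniform recommendation of Zhao et al. (2020).

**Estimated Weights** Theorem 1 is uniform in $w$, so it also applies to estimated weights. Let $h_0$ be a blackbox classifier that predicts every class with positive probability.

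**Corollary 4** *Fix $\zeta\ge1$. Before the target is seen, make $O(\zeta^2k\kappa(k+\log(1/\delta))/\gamma^2)$ further queries. Suppose that the matrix $\big(P_w(Y=y\mid h_0(X)=i)\big)_{i,y}$ has an inverse whose $\ell_\infty$ operator norm is at most $\zeta$. Suppose also that unlabeled data give each ratio $P_w(h_0=i)/P(h_0=i)$ to relative accuracy $\gamma/(21\zeta)$. Then, without being told $w$, the learner achieves risk at most $(1+3\gamma)R_w^*+2\varepsilon$ with probability at least $1-2\delta$.*

The extra cost depends on neither $d$ nor $\varepsilon$, so the coefficient of $d$ in the upper bound is unchanged.

## 6. Conclusion

The tie-packing number characterizes the leading term of the label complexity for every family of label shifts. One batch of subsampling, followed by importance weighting and adjustment of the forecast, attains it.

The result has limits. Our algorithm is not computationally efficient, and its output is randomized and need not lie in $\mathcal H$. We do not refine the $\tilde O(d/\varepsilon)$ term for benign classes. The lower bound is a worst case over classes, and it restricts the amount of target data. Unlimited unlabeled data from shifted domains can itself replace labels (Lu et al., 2019).

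## Appendix A. Theorem 1 Proof

Throughout, $O(\cdot)$ hides universal constants that do not depend on $C$. We use three standard results.

**(T1)** (Blumer et al., 1989.) Let a family of sets have growth function $\Gamma$, and draw $m\ge8/\alpha$ independent points from one distribution. The probability that some set of probability at least $\alpha$ contains none of them is at most $2\Gamma(2m)2^{-\alpha m/2}$.

**(T2)** (Chaining; van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4.) Let $\mathcal A$ have VC dimension at most $d$, with $d\ge1$. For fixed points $z_i$, fixed reals $\omega_i$ and independent random signs $\sigma_i$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\sigma_i\omega_i\mathbf 1_A(z_i)\Big|=O\Big(\sqrt{d\textstyle\sum_i\omega_i^2}\Big).$$

**(T3)** (A consequence of Klein and Rio, 2005.) Let the $Z_i$ be independent. Consider a countable class of $[0,M]$-valued functions $\phi$ with $\sum_i\mathrm{Var}\,\phi(Z_i)\le V$, and let $\Delta=\sup_\phi|\sum_i(\phi(Z_i)-\mathbb E\phi(Z_i))|$. With probability at least $1-e^{-t}$,
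$$\Delta\le2\,\mathbb E\Delta+O(\sqrt{Vt}+Mt).$$

### A.1 Bounding Forecast Error

A *test* is a function $\phi(x,f,y)\in[0,1]$ that is continuous in $f$ and depends on $x$ only through a finite measurable partition. Put $\bar\phi(x,f)=\sum_yf_y\phi(x,f,y)$. Below, $\mathbb E\phi$ and $\mathbb E\bar\phi$ are expectations over a fresh triple $(X,F,Y)$, with $f_1,\dots,f_m$ held fixed.

**Lemma 5** *Let $\Phi$ be a finite set of tests. From $m$ independent source examples one can construct $f_1,\dots,f_m$ such that, with probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*
$$\mathbb E\phi\le2\,\mathbb E\bar\phi+\frac{6L}m,\qquad \mathbb E\bar\phi\le2\,\mathbb E\phi+\frac{6L}m,\qquad\text{where } L=\log\frac{4|\Phi|^2}\delta .$$

**Proof** For $\phi\in\Phi$ and $\sigma=\pm1$, let
$$\xi_t=\frac\sigma4\big(\phi(X_t,f_t(X_t),Y_t)-\bar\phi(X_t,f_t(X_t))\big),\qquad K_t^{\phi,\sigma}=\prod_{i\le t}(1+\xi_i).$$
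Given the first $t-1$ examples and any $x$, define $G_y(f)=\frac14\sum_{\phi,\sigma}\sigma K_{t-1}^{\phi,\sigma}\phi(x,f,y)$. Consider the continuous map that sends $f$ to the Euclidean projection of $f+G(f)$ onto the simplex. By Brouwer's theorem it has a fixed point, which we take as $f_t(x)$. Only finitely many such choices arise, so $f_t$ is measurable.

At a fixed point, $G_y(f)-\langle f,G(f)\rangle\le0$ for every $y$. For $y=Y_t$, the left side is the increment of $\sum_{\phi,\sigma}K_t^{\phi,\sigma}$. Hence $0<K_m^{\phi,\sigma}\le2|\Phi|$.

Let $\mathbb E_{t-1}$ condition on the first $t-1$ examples. The product $\prod_t(1+\xi_t)^{-1}/\mathbb E_{t-1}[(1+\xi_t)^{-1}]$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $2|\Phi|/\delta$ for all $\phi,\sigma$. On this event,
$$L\ \ge\ -\sum_t\log\mathbb E_{t-1}\frac1{1+\xi_t}\ \ge\ \sum_t\mathbb E_{t-1}\Big[\xi_t-\frac43\xi_t^2\Big].$$
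The last step uses $-\log x\ge1-x$ and $|\xi_t|\le1/4$. Since $(\phi-\bar\phi)^2\le\phi+\bar\phi$, dividing by $m$ gives
$$\frac\sigma4(\mathbb E\phi-\mathbb E\bar\phi)-\frac1{12}(\mathbb E\phi+\mathbb E\bar\phi)\le\frac Lm .$$
The two signs give the two claims. ■

Algorithm 1 uses the following tests, for $u\in\mathcal U$ and $h\in\mathcal H_0$:
$$\begin{aligned}
\ell&=u_y\mathbf 1\{h(x)\ne y\},\\
\phi^+&=(1-\chi_u(f))\,u_y\,\mathbf 1\{h(x)\ne\hat y_u(f)\}\,\mathbf 1\{y=\hat y_u(f)\},\\
\phi^-&=(1-\chi_u(f))\,u_y\,\mathbf 1\{h(x)\ne\hat y_u(f)\}\,\mathbf 1\{y\ne\hat y_u(f)\},\\
\psi_\lambda&=\chi_u(f)\,u_y^2/(1+\lambda\rho_u(f)).
\end{aligned} \tag{4}$$
Here $\lambda=0$, or $\lambda=g2^{-j}$ for an integer $j$ with $1\le2^j\le72m$. The tests $\phi^\pm$ are continuous in $f$, because $\hat y_u$ is locally constant where $b_u/r_u<1/2$ and $1-\chi_u$ vanishes where $b_u/r_u\ge1/20$.

By Sauer's lemma, $\mathcal H$ realizes at most $(nk+1)^d$ labelings of $n$ points. Thus $\log(|\Phi|/\delta)=O(D\log m)$, and the sets $\{h\ne h'\}$ have $\Gamma(2m)\le(2mk+1)^{2d}$.

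Write $\nu_u=\mathbb E\,b_u(F)$. For large $C$ we have $D/m\le\alpha$, and each of the following holds with probability at least $1-\delta/5$.

- **(E1)** Every $h\in\mathcal H$ disagrees with some member of $\mathcal H_0$ with probability at most $\alpha$, by (T1).
- **(E2)** Every test satisfies $\mathbb E\phi\le2\mathbb E\bar\phi+\alpha$ and $\mathbb E\bar\phi\le2\mathbb E\phi+\alpha$, by Lemma 5.
- **(E3)** Every $u\in\mathcal U$ satisfies $\nu_u/2\le\hat\nu_u\le2\nu_u+2\alpha$, by Chernoff's bound.

From now on we condition on steps 1–3 and assume these events.

### A.2 Bounding the Number of Queries

The next lemma splits an arbitrary forecast into two-label ties. The split preserves the sampling demand exactly and increases the risk of no target.

**Lemma 6** *Let $F$ be any random probability vector. Let $\mathcal V$ be a finite set of positive multiples of members of $\mathcal W$, with $\mathbb E\,b_v(F)\le1$ for every $v\in\mathcal V$. Then $\mathbb E\max_{v\in\mathcal V}\rho_v(F)\le\Lambda(\mathcal W)$.*

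**Proof** Let $v(F)$ attain the maximum. List one tie for each $v\in\mathcal V$ and each unordered pair $\{y,z\}$, with weight
$$p_{v,y,z}=\mathbb E\Big[\mathbf 1\{v(F)=v\}\,\frac{v_yF_y\,v_zF_z}{r_v(F)}\Big].$$
For every $f$ and $v$,
$$\sum_{\{y,z\}}\frac{v_yf_y\,v_zf_z}{r_v(f)}\Big(\frac{v_y}{v_z}+\frac{v_z}{v_y}\Big)=\frac{\sum_{\{y,z\}}f_yf_z(v_y^2+v_z^2)}{r_v(f)}=\rho_v(f). \tag{5}$$
So the objective in (2) equals $\mathbb E\max_v\rho_v(F)$.

It remains to check the constraints. Fix $v'\in\mathcal V$ and let $a=\hat y_{v'}(f)$. Every pair contains a label other than $a$, so
$$\sum_{\{y,z\}}\frac{v_yf_y\,v_zf_z}{r_v(f)}\min\Big\{\frac{v'_y}{v_y},\frac{v'_z}{v_z}\Big\}\ \le\ \sum_{y\ne a}v'_yf_y\sum_{z\ne y}\frac{v_zf_z}{r_v(f)}\ \le\ b_{v'}(f).$$
Set $f=F$ and $v=v(F)$, and take expectations. The constraint sum of every tie with vector $v'$ is at most $\mathbb E\,b_{v'}(F)\le1$. ■

Both $b_u$ and $\rho_u$ are homogeneous of degree one in $u$. By (E3), Lemma 6 applies to the vectors $u/(2\hat\nu_u)$ and gives $\mathbb E\,s(F)\le2\Lambda$. The number of queries is therefore binomial with mean at most $2g\Lambda$. Since $\Lambda\ge2$, Chernoff's bound shows that it exceeds $4g\Lambda$ with probability at most $\delta/5$.

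### A.3 Deviation Bound

Index the $m+N$ points used in step 4 by $i$, and let $I_i$ indicate that point $i$ is labeled. For $u\in\mathcal U$, put
$$\omega_i=\frac{I_i\,\chi_u(F_i)\,u_{Y_i}}{\pi(F_i)}\in[0,1/m],\qquad V_u=\mathbb E\,\frac{\chi_u(F)\,u_Y^2}{\pi(F)}.$$
The labeling probabilities at a forecast $f$ sum to $\pi(f)$. Hence $\sum_i\mathbb E\omega_i^2\le V_u$, and the objective defining $\bar h_w$ is an unbiased estimate of
$$R^\chi_w(h)=\mathbb E\big[\chi_u(F)\,w_Y\mathbf 1\{h(X)\ne Y\}\big].$$

For $B\subseteq[k]$, let $\Delta_{u,B}$ be the supremum over $h\in\mathcal H$ of the absolute deviation of $\sum_i\omega_i\mathbf 1\{Y_i\in B\}\mathbf 1\{h(X_i)\ne Y_i\}$ from its mean. Symmetrization, (T2) and Jensen's inequality give $\mathbb E\Delta_{u,B}=O(\sqrt{dV_u})$. We have $\log(2^k|\mathcal U|/\delta)\le D$. So (T3) gives, with probability at least $1-\delta/5$,
$$\Delta_{u,B}=O\big(\sqrt{DV_u}+\alpha\big)\qquad\text{for all }u\text{ and }B.$$

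If $w\le2u$, then $w_y=2u_y\int_0^1\mathbf 1\{w_y>2tu_y\}\,dt$. The estimate of $R_w^\chi$ thus has uniform error at most $2\max_B\Delta_{u,B}$. For all $w\in\mathcal W$ and $h\in\mathcal H$, it follows that
$$R_w^\chi(\bar h_w)\le R_w^\chi(h)+O\big(\sqrt{DV_u}+\alpha\big). \tag{6}$$
The rest of the proof is deterministic.

### A.4 Bounding the Variance

Fix $w$ and its representative $u$, and let $U=R_w^*+2\alpha\le3$. By (E1), some $h\in\mathcal H_0$ has $R_w(h)\le U$. We use the tests for this pair $(u,h)$.

Since $b_u\le\bar\ell$ pointwise, (E2) and (E3) give
$$\nu_u\le2R_u(h)+\alpha\le5U,\qquad \hat\nu_u\le12U.$$
Choose $j$ with $12Um\le2^j\le24Um$, and let $\lambda=g2^{-j}$. Then $gs\ge g\rho_u/(12U)\ge m\lambda\rho_u$. Using $1/\pi\le1/(m+gs)+1/N$, we obtain
$$V_u\le\frac{\mathbb E\psi_\lambda}m+\frac{\mathbb E\psi_0}N. \tag{7}$$

We now bound these two tests under the forecast, dropping the subscript $u$. By (5) and the inequality $u_y^2+u_z^2\ge2u_yu_z$,
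$$\rho r\ge\sum_yu_yf_y(r-u_yf_y)\ge rb.$$
Thus $r\le40b\le40\rho$ wherever $\chi>0$. At such forecasts,
$$\sum_yu_y^2f_y\le\rho r+r^2\le41\rho r\le1640\,\rho b,\qquad\text{and also}\qquad \sum_yu_y^2f_y\le r\le40b.$$
Hence $\mathbb E\bar\psi_\lambda\le1640\,\nu_u/\lambda=O(mU^2/g)$ and $\mathbb E\bar\psi_0\le40\,\nu_u=O(U)$. By (E2) and (7),
$$V_u=O\Big(\frac{U^2}g+\frac\alpha m+\frac UN\Big),\qquad\text{so}\qquad \sqrt{DV_u}=O\Big(\frac{\gamma U}{\sqrt C}+\alpha+\sqrt{\gamma U\alpha}\Big). \tag{8}$$

### A.5 Bounding the Unambiguous Part

Where $\chi<1$, we have $r-b\ge19b$. So $\bar\phi^-\le\bar\phi^+/19$ everywhere. Two applications of (E2) give
$$2\,\mathbb E\phi^-\le\frac4{19}\mathbb E\bar\phi^++2\alpha\le\frac8{19}\mathbb E\phi^++3\alpha.$$
Since $u/2\le w\le2u$,
$$\mathbb E\Big[(1-\chi(F))\,w_Y\big(\mathbf 1\{\hat y(F)\ne Y\}-\mathbf 1\{h(X)\ne Y\}\big)\Big]\le2\,\mathbb E\phi^--\tfrac12\mathbb E\phi^+\le3\alpha .$$

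Add this to (6), apply (8), and split the square root by the AM–GM inequality. For large $C$,
$$R_w(\hat h_w)\le R_w(h)+\gamma U+O(\alpha)\le(1+\gamma)R_w^*+O(\alpha).$$
Since $\alpha=\varepsilon/C$, this proves (1) for every $w$. The five failure probabilities sum to at most $\delta$. ■

## Appendix B. Theorem 2 Proof

### B.1 Selecting Separated Ties

Proposition 3 shows that $\Lambda$ is finite. Take a feasible list in (2) with value at least $\Lambda/2$. Since $a_{ii}=1$, each $p_i\le1$.

Keep tie $i$ independently with probability $p_i/16$. Then delete every kept tie $i$ whose overlaps $a_{ij}$ with the other kept ties sum to more than $1/8$. By Markov's inequality, a kept tie survives with probability at least $1/2$. The expected surviving cost is thus at least $\Lambda/64$, and some list satisfies
$$A_i:=\sum_{j\ne i}a_{ij}\le\frac18\ \text{ for all }i,\qquad \sum_ic_i\ge\frac\Lambda{64}. \tag{9}$$

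Rescale all its vectors by a common factor, so that the largest entry among them is $1$. This changes no cost or overlap. A vector $v^i$ containing that entry has all entries at least $1/\kappa$, so $a_{ij}\ge1/(\kappa v^j_{y_j})$ for every $j$. Therefore
$$\sum_j\frac1{v^j_{y_j}}\le2\kappa. \tag{10}$$
In particular, the list has at most $2\kappa$ ties.

### B.2 The Hard Instances

Let $q=\lceil d/2\rceil$, $\eta=\varepsilon/\gamma$ and $\tau=18\gamma\le1/2$. For tie $j=(v,y,z)$, create a region of $2q$ equally likely points, arranged in $q$ pairs. Its total mass $\mu_j$ and its base rate $\theta_j$ are
$$\mu_j=\eta\Big(\frac1{v_y}+\frac1{v_z}\Big),\qquad \theta_j=\frac{v_z}{v_y+v_z}\le\frac1{c_j}\le\frac12 .$$
Given signs $\sigma_{jl}$, the two points of pair $l$ have label $y$ with probabilities $\theta_j(1+\tau\sigma_{jl})$ and $\theta_j(1-\tau\sigma_{jl})$. Otherwise they have label $z$. At a single point, the joint masses of the labels $y$ and $z$ are
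$$\frac{\eta}{2q}\cdot\frac{1\pm\tau}{v_y}\qquad\text{and}\qquad\frac\eta{2q}\cdot\frac{1\mp\tau v_z/v_y}{v_z}. \tag{11}$$

The perturbations cancel within each pair. By (10), $\sum_j\mu_j\le4\kappa^2\eta\le P_{\min}$. We can therefore add one noiseless point per class to obtain the prescribed class proportions. Neither these proportions nor $P_X$ depend on $\sigma$.

Let $\mathcal H_i$ consist of the $2^q$ classifiers that do the following:

- label the noiseless points correctly;
- on each region $j\ne i$, predict the constant label that is best for $v^i$;
- on each pair of region $i$, predict $y_i$ at one point and $z_i$ at the other.

Then $\mathcal H=\bigcup_i\mathcal H_i$ has size at most $2\kappa2^q\le2^d$.

### B.3 Bounding the Excess Risk

Fix $i$ and measure losses with the weights $v^i$. By (11), the smallest possible loss $B_i$ on region $i$ is at most $\eta$, and some member of $\mathcal H_i$ attains it. Missing the better label at one point adds at least $\tau\eta/(2q)$.

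On a region $j\ne i$, members of $\mathcal H_i$ lose exactly $\eta a_{ij}$, and every classifier loses at least $(1-\tau)\eta a_{ij}$.

Let $\varphi$ be the probability that the output $\hat h$ misses the better label at a uniform point of region $i$. Then
$$R^*_{v^i}\le B_i+\eta A_i,\qquad R_{v^i}(\hat h)\ge B_i+\tau\eta\varphi+(1-\tau)\eta A_i .$$
The vector $v^i$ is a member of $\mathcal W$ times a factor at most $1$. So (1) for that member implies (1) for $v^i$. By (9), this forces
$$\tau\eta\Big(\varphi-\frac18\Big)\le\frac98\gamma\eta+\varepsilon=\frac{17}8\gamma\eta,\qquad\text{and hence}\qquad\varphi<\frac14. \tag{12}$$

### B.4 Bounding the Information

We finish with Assouad's argument. Suppose that both inequalities in the theorem fail, and draw $\sigma$ uniformly. Each query returns an independent label from the conditional law at the queried point.

Let $n_j$ be the expected number of queries in region $j$. These numbers do not depend on the target, and they sum to at most $n$. By (9), some $i$ has $n_i/c_i\le64n/\Lambda$. Reveal the target of that tie.

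Consider flipping the sign $\sigma_{il}$. We bound each KL divergence by the corresponding $\chi^2$ divergence.

- One source label in pair $l$ contributes at most $(2\tau\theta_i)^2/(\theta_i/4)=16\tau^2\theta_i$. Labels elsewhere contribute nothing.
- The warm start has $m\mu_i/q$ such labels in expectation. By (10), $\theta_i\mu_i=\eta/v^i_{y_i}\le2\kappa\eta$.
- The target normalizer $Z=\mathbb Ev^i_Y$ does not depend on $\sigma$, and $1/Z\le\kappa/v^i_{y_i}\le2\kappa^2$. The flip changes four point–label probabilities, each lying in $(1\pm\tau)\eta/(2qZ)$. So one target example contributes at most $16\tau^2\eta/(qZ)\le32\tau^2\kappa^2\eta/q$.

By the chain rule, the KL divergence between the laws of the two transcripts, averaged over $\sigma$ and $l$, is at most
$$\frac{16\tau^2}q\Big(\frac{64n}\Lambda+2\kappa\eta(m+\kappa m')\Big)\le16\cdot18^2\cdot2\cdot66\,c_0 .$$
For $c_0=10^{-8}$ this is below $1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

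The flip changes the better label at both points of the pair, so $\mathbb E\varphi\ge(1-1/10)/2=0.45$. Since $\varphi\le1$, we get $\Pr(\varphi\ge1/4)\ge0.2/0.75>1/4$. For some $\sigma$, this contradicts (12) and the assumed success probability. ■

## Appendix C. Proofs for the Examples

### C.1 Proposition 3

Fix a feasible list in (2). Write $M_j=v^j_{y_j}$ and $t_j=v^j_{y_j}/v^j_{z_j}\in[1,\kappa]$, so that $c_j\le2t_j$.

Suppose a tie $i$ satisfies $v^i_{y_j}\ge M_j/B$ for all $j$ in a set $I$. Then $v^i_{z_j}\ge M_j/(B\kappa)$, which gives $a_{ij}\ge t_j/(B\kappa)$. The constraint for $i$ yields
$$\sum_{j\in I}p_jc_j\le2B\kappa. \tag{13}$$

*Every family.* Group the ties by $y_j$. In each group, apply (13) with $B=1$ and the tie of largest $M_i$. This gives $\Lambda\le2k\kappa$. Applying (13) to the whole list, with $B=\kappa$ and the tie of largest $M_i$, gives $\Lambda\le2\kappa^2$.

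*Known target.* The vectors are multiples of one another, and the largest satisfies (13) with $B=1$. A single tie gives $\Lambda\ge\kappa$, here and in every other row of the table.

*One class lowered.* Take the vector $v^i$ with the largest maximum entry. Apply (13) with $B=1$ to the ties whose label $y_j$ is not lowered in $v^i$. The remaining ties share the same $y_j$, so they also contribute at most $2\kappa$. Hence $\Lambda\le4\kappa$.

*Ordered classes.* Let $M^*=\max_jM_j$. The ties with $M_j\le M^*/\kappa$ satisfy (13) with $B=1$, using a tie that attains $M^*$. Split the rest into $\lceil\log_2\kappa\rceil$ groups, within which $M_j$ varies by a factor at most $2$. By monotonicity, the tie with the smallest $y_i$ in each group satisfies (13) with $B=2$. Thus $\Lambda\le2\kappa+4\kappa\lceil\log_2\kappa\rceil$.

For the lower bound, let $J=\min\{k-1,1+\lfloor\log_3\kappa\rfloor\}$. For $i\le J$, let $v^i_y=3^i$ when $y\le i$ and $v^i_y=3^i\kappa$ when $y>i$. Take the ties $(v^i,i+1,i)$. Then $a_{ij}=3^{i-j}$ for $j\ge i$, and $a_{ij}=3^{i-j}/\kappa$ for $j<i$. Each row sums to at most $3$, so $p_i=1/3$ gives $\Lambda\ge\kappa J/3$.

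*One class raised, and all shifts.* Let $w^i$ raise class $i$, and take the ties $(w^i,i,k)$ for $i<k$. All off-diagonal overlaps equal $1/\kappa$. The weights $p_i=1/(1+(k-1)/\kappa)$ are feasible and give $\Lambda\ge\frac12\kappa\min(k-1,\kappa)$. ■

### C.2 Equal Class Budgets

Let $\beta_t(x)=\min\{tx,1-x\}$, and rescale $u$ so that its entries lie in $[1,\kappa]$. For every $y$,
$$r_u(f)\ge u_yf_y+1-f_y\qquad\text{and}\qquad b_u(f)\ge\beta_{u_y}(f_y).$$
The first inequality gives $\rho_u(f)\le\sum_yu_y\beta_{u_y}(f_y)$. Round each $u_y$ down to a power of two and use (E3). Almost surely, with $0/0=0$,
$$s(F)\le8\sum_{y=1}^k\ \sum_{t\in\{1,2,4,\dots\},\ t\le\kappa}\frac{t\,\beta_t(F_y)}{\mathbb E\beta_t(F_y)} .$$
Each inner sum has mean at most $2\kappa$. Sections A.3–A.5 use only a lower bound on $s$. So the right side may replace $s$, at a cost of $O(k\kappa g)$ queries. ■

### C.3 Corollary 4

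We use the moment equation of Lipton et al. (2018). Let $\Pi_{iy}=P(Y=y\mid h_0=i)$ and $v=w/\mathbb Ew_Y$. Then
$$(\Pi v)_i=\frac{P_w(h_0=i)}{P(h_0=i)},\qquad P_w(Y=y\mid h_0=i)=\frac{\Pi_{iy}v_y}{(\Pi v)_i}.$$
Set $t=\gamma/(21\zeta)$. Estimate each row of $\Pi$ from $O(\kappa(k+\log(1/\delta))/t^2)$ queries. By Chernoff's bound, with probability at least $1-\delta$ we have $\hat\Pi x\in(1\pm t)\Pi x$ coordinatewise for all $x\in\{1/\kappa,1\}^k$. By linearity, the same holds for all positive multiples of members of $\mathcal W$.

Let $e\in(1\pm t)\Pi v$ be the estimate from unlabeled data. Choose a positive multiple $\hat v$ of some $\hat w\in\mathcal W$ with $\hat\Pi\hat v\in(1\pm3t)e$. The vector $v$ is one such choice. Any such choice satisfies $\Pi\hat v\in(1\pm7t)\Pi v$.

The matrix in the corollary therefore maps $(\hat v_y/v_y-1)_y$ into $[-7t,7t]^k$. Hence $\hat v\in(1\pm\gamma/3)v$. Since $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, Theorem 1 for $\hat w$ gives
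$$R_w(\hat h_{\hat w})\le(1+\gamma)^2R^*_w+(1+\gamma)\varepsilon\le(1+3\gamma)R_w^*+2\varepsilon.\qquad■$$
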